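\documentclass[a4paper,11pt,headings=small,abstract,numbers=endperiod]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\Large On purity of equilibria and differentiability of rewards in generic multidimensional wars of attrition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted two-player wars of attrition with bounded continuous payoffs and a strict second-mover advantage, driven by a uniformly elliptic diffusion in $\R^d$ with bounded Lipschitz coefficients. Let $d\ge2$. For generic first-mover payoffs in $C_b^k$, $2\le k\le\infty$, every Markov-perfect equilibrium with closed stopping regions is pure, with at most one explicit exception in which both players are indifferent everywhere. Without closedness, the players still randomize only at locally bounded rates, and each reward functional is $C^1$ in the interior of the opponent's continuation region. For Baire-generic first-mover payoffs in $C_b^0$ or $C_b^1$, an equilibrium in hitting times exists and all Markov-perfect equilibria are pure. For $d=1$, purity and differentiability fail on open sets of games.
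\end{abstract}

{\small\noindent\textit{2020 MSC:} Primary 60G40; secondary 91A55, 60J55, 35R35\\
\textit{key words:} Markovian randomized stopping times, war of attrition, reward functional, differentiability, obstacle problem, genericity}

\section{Introduction}

Equilibria of stopping games are usually computed from reward functionals such as
\[
J(x)=\Ex_x[e^{-r\tau}g(X_\tau)].
\]
This is practicable for stopping times of the form
\begin{align}
\tau=\inf\Big\{t\ge0: X_t\notin D\ \text{ or }\ \int_0^t\psi(X_s)\,ds\ge E\Big\},\label{eq:rate}
\end{align}
where $D$ is open, $\psi\ge0$ is a stopping rate and $E$ is an independent exponential random variable. For a linear diffusion $X$, H\"older continuous $g$ and piecewise H\"older continuous $\psi$, Schultz \cite{schultz} proved that $J$ is $C^1$ across the jumps of $\psi$. This supplies the conditions needed to paste local solutions together. It leaves the question whether equilibria can be expected to have the form \eqref{eq:rate} and differentiable rewards in the first place.

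We consider this question for the war of attrition, the game in which each of two players would rather have the other one stop. For linear diffusions the answer is negative. Georgiadis, Kim and Kwon \cite{gkk} showed that in an exit game with asymmetric players no Markov-perfect equilibrium randomizes by means of a rate, and concluded that only pure equilibria remain. D\'ecamps, Gensbittel and Mariotti \cite{dgm1} then found mixed equilibria in which local times take the place of the integral in \eqref{eq:rate}. The rewards of these equilibria have kinks. In the resulting class of \textit{Markovian randomized stopping times} equilibria exist in great generality \cite{cs,dgm2}, while pure Markov-perfect equilibria need not exist \cite[Section 7]{dgm2}. Existence theorems for pure equilibria rely on additional structure, such as a supermartingale condition \cite{cl} or geometric conditions on the payoffs \cite{dfm}. In several dimensions, Christensen and Oli\'u \cite{co} recently constructed equilibria of symmetric preemption games that use the local time on a hypersurface.

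One might therefore expect wars of attrition in $\R^d$ to require increasingly singular strategies. We show that for generic payoffs the opposite happens as soon as $d\ge2$.

To see what is involved, consider a player who randomizes at states where the opponent strictly prefers to wait. Near such states she faces an ordinary optimal stopping problem with more than one solution. For given boundary values this is exceptional. However, the boundary values are produced by the equilibrium, which adjusts them so as to make her indifferent. This is why mixed equilibria are robust for $d=1$. It is also why the genericity results for the obstacle problem in \cite{frs,monneau}, which concern almost every member of a family of boundary data, do not apply. We need one exceptional set of payoffs that works for \textit{all} boundary data.

We obtain it by counting. Up to an error $2^{-\ell}$ there are locally only $\exp(C\ell^d)$ value functions, whatever the payoff. On the other hand, indifference in $N$ disjoint small cubes imposes $N$ conditions on the payoff. A random perturbation satisfies them to that precision with probability at most $2^{-c\ell N}$. So we win if $N\gg\ell^{d-1}$. For $d\ge2$, every set that $X$ can hit meets enough cubes, in the plane by a logarithmic margin. For $d=1$ a single point can be hit and the argument breaks down. A second count of this kind shows that the two players cannot share a free boundary, which deals with states where both are indifferent.

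Our main contribution is Theorem \ref{thm:main}. It concerns uniformly elliptic diffusions with bounded Lipschitz coefficients in dimension $d\ge2$, bounded payoffs and a strict second-mover advantage. For generic $C_b^k$ first-mover payoffs with $k\ge2$, local times never occur and the rewards are $C^1$ in the interior of the continuation region. Moreover, all equilibria with closed stopping regions are then pure, with at most one explicit exception. For $k\le1$, generic games have an equilibrium in hitting times and no mixed equilibria. Theorem \ref{thm:one} shows that $d\ge2$ is necessary.

\section{General framework}\label{sec:model}

Let $X$ be the diffusion in $\R^d$ given by
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,
\]
where $\mu:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times d}$ are bounded and Lipschitz continuous and $\sigma\sigma^\top$ is uniformly positive definite. We work with the canonical realization, its shifts $\theta_t$ and its augmented filtration $(\mathcal F_t)$, in which all martingales are continuous. We fix $r>0$, let discounted payoffs vanish at time $\infty$ and set
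\[
L:=\tfrac12\tr(\sigma\sigma^\top\nabla^2)+\mu\cdot\nabla-r .
\]
The process $X$ is strong Feller, and by \cite{aronson} its transition density satisfies
\begin{align}
c\,t^{-d/2}e^{-|x-y|^2/(ct)}\le p_t(x,y)\le c^{-1}t^{-d/2}e^{-c|x-y|^2/t},\qquad 0<t\le1.\label{eq:gauss}
\end{align}
For Borel sets we write $\tau^D:=\inf\{t\ge0:X_t\notin D\}$ and $\eta_S:=\inf\{t>0:X_t\in S\}$. The set $S$ is polar if $\eta_S=\infty$ a.s.\ for every starting point, and $x$ is regular for $S$ if $\eta_S=0$ $\PR_x$-a.s. The points of a closed set that are not regular for it form a polar set \cite{herve}.

Solutions of $Lu=0$ are called harmonic. Bounded families of harmonic functions are locally equicontinuous, and $\Ex_\bullet[e^{-r\tau^B}b(X_{\tau^B})]$ is harmonic in the open ball $B$ for bounded measurable $b$. We apply It\^o's formula to functions in $\bigcap_{p<\infty}W^{2,p}_{\mathrm{loc}}$ as in \cite[Theorem 2.10.1]{krylov}. The interior of $D$ is denoted by $D^\circ$ and its Lebesgue measure by $|D|$.

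\medskip
A \textit{Markovian randomized stopping time} is a time $\tau=\inf\{t\ge0:A_t\ge E\}$, where $E\sim\mathrm{Exp}(1)$ is independent of $X$ and $A$ belongs to a pair $(D,A)$ of the following kind. The Borel set $D$ is finely open, i.e.\ $\tau^D>0$ $\PR_x$-a.s.\ for all $x\in D$. This implies $X_{\tau^D}\notin D$ a.s.\ on $\{\tau^D<\infty\}$. The process $A$ is adapted, nondecreasing and satisfies $A_{s+t}=A_s+A_t\circ\theta_s$. On $[0,\tau^D)$ it is finite, continuous and starts at $0$, and from $\tau^D$ on it equals $\infty$. We adopt the usual exactness normalization
\begin{align}
\lim_{t\searrow0}\Ex_x\big[\Ex_{X_t}[e^{-\tau}]\big]=1\qquad\text{for all }x\notin D.\label{eq:exact}
\end{align}
For $d=1$ this is the class used in \cite{cs,dgm1,dgm2,schultz}, and $D$ is automatically open.

We say that $\tau$ has a \textit{closed stopping region} if $D\setminus D^\circ$ is polar. This covers hitting times $\eta_S$ of closed sets, for which $\R^d\setminus D$ is the set of regular points of $S$. It also covers all pairs $(D,A)$ with open $D$. Indeed, replacing $A_t$ by $\lim_{s\searrow0}A_{t-s}\circ\theta_s$ enforces \eqref{eq:exact} and affects only a polar set of starting points, cf.\ \cite[Section III.4]{bg} and the remark after Lemma \ref{lem:reply}.

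\medskip
Let $C_b^k$, $k\in\N_0\cup\{\infty\}$, be the space of functions on $\R^d$ with bounded continuous derivatives of all orders $0,\dots,k$, with its usual complete metric, and let $C_b:=C_b^0$. A \textit{war of attrition} is given by $g_i,f_i\in C_b$ with $g_i<f_i$. Throughout, $i\in\{1,2\}$ and $j=3-i$. Let $\tau_1,\tau_2$ be Markovian randomized stopping times with data $(D_i,A^i)$ and independent $E_1,E_2$. The reward functional of player $i$ is
\[
J_i(x):=\Ex_x\big[e^{-r\tau_i}g_i(X_{\tau_i})\one_{\{\tau_i\le\tau_j\}}+e^{-r\tau_j}f_i(X_{\tau_j})\one_{\{\tau_j<\tau_i\}}\big].
\]
Her \textit{best reply value} $V_i(x)$ is the supremum of this expression when $\tau_i$ ranges over all stopping times. Allowing randomized ones does not increase it. The pair $(\tau_1,\tau_2)$ is a (Markov-perfect) \textit{equilibrium} if $J_i=V_i$ on $\R^d$ for $i=1,2$.

For an equilibrium we put $D:=D_1\cap D_2$ and $\zeta:=\tau^D$. The game is over at time $\zeta$ at the latest. We call the equilibrium \textit{pure} if $A^1=A^2=0$ on $[0,\zeta)$ a.s.\ for every starting point, that is, if nobody randomizes while the game is running. For $g_1,g_2\in C_b^2$ let
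\[
\psi_j^*:=\frac{-Lg_i}{f_i-g_i}.
\]
If $Lg_1\le0$ and $Lg_2\le0$ on all of $\R^d$, then by It\^o's formula the times \eqref{eq:rate} with $D_j=\R^d$ and rates $\psi_j^*$ form an equilibrium with $J_i=g_i$. We call it the \textit{full attrition equilibrium}.

Following \cite{hsy}, a Borel subset $F$ of a complete metric linear space is shy if some compactly supported probability measure vanishes on every translate of $F$. Shy sets have empty interior. We call a set \textit{negligible} if it is covered by countably many closed shy sets. The complement of a negligible set is thus both residual and prevalent.

\section{Main result}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $k\in\N_0\cup\{\infty\}$. There is a meagre set $\mathcal N\subset C_b^k\times C_b^k$, which is negligible if $k\ge2$, such that the following holds for all $(g_1,g_2)\in(C_b^k\times C_b^k)\setminus\mathcal N$ and all $f_1,f_2\in C_b$ with $f_i>g_i$.
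\begin{enumerate}[(i)]
\item\label{pure} Let $k\ge2$. Every equilibrium with closed stopping regions is pure or is the full attrition equilibrium. In particular, it is pure if $Lg_i(x)>0$ for some $i$ and some $x$.
\item\label{diff} Let $k\ge2$. In every equilibrium $J_i\in C^1(D_j^\circ)$ and $A^j_t=\int_0^t\psi_j(X_s)\,ds$ for $t<\zeta$, where
\[
0\le\psi_j\le\one_{\{J_1=g_1,\,J_2=g_2\}}\,\psi_j^* .
\]
The upper bound is attained a.e.\ on $D^\circ$.
\item\label{exist} Let $k\le1$, or let $k\ge2$ and $\{Lg_1\le0\}\cap\{Lg_2\le0\}=\varnothing$. Then every equilibrium is pure, and there are disjoint closed sets $S_1,S_2$ such that $(\eta_{S_1},\eta_{S_2})$ is an equilibrium.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:one}
Let $X$ be a Brownian motion in dimension $d=1$. There are $g_i,f_i\in C_b^\infty$ with $\inf(f_i-g_i)>0$ and $\{Lg_1\le0\}\cap\{Lg_2\le0\}=\varnothing$ such that no game with payoffs sufficiently close to these in $C_b$ has a pure equilibrium. If its first-mover payoffs are also sufficiently close to $g_1,g_2$ in $C_b^2$, then in every equilibrium $J_1$ or $J_2$ fails to be differentiable at some point of $D$.
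\end{theorem}

\begin{remark*}
The set $\mathcal N$ depends neither on $f_1,f_2$ nor on the equilibrium. It cannot be omitted: the games in Theorem \ref{thm:one} have equilibria by \cite{cs,dgm2}, and these remain equilibria when irrelevant Brownian coordinates are added. Theorem \ref{thm:one} is a robust version of phenomena found in \cite{dgm1,dgm2}, and we include it to show that the dimension matters. For $k\ge2$ we do not know whether closedness can be dropped in \eqref{pure}, or whether a pure equilibrium exists generically without the condition in \eqref{exist}.

The proof of Theorem \ref{thm:main} has two parts. Lemmas \ref{lem:entropy}, \ref{lem:corner} and \ref{lem:generic} concern optimal stopping only and contain the counting argument. Lemmas \ref{lem:reply}, \ref{lem:structure} and \ref{lem:exist} apply it to the game.
\end{remark*}

For open $U$ and bounded continuous $g$ on $\R^d$ and $b$ on $\partial U$ let
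\begin{align}
u^U_{g,b}(x):=\sup_{\tau\le\tau^U}\Ex_x\big[e^{-r\tau}\big(g(X_\tau)\one_{\{\tau<\tau^U\}}+b(X_\tau)\one_{\{\tau=\tau^U\}}\big)\big].\label{eq:value}
\end{align}
This is monotone in $(g,b)$ and $1$-Lipschitz in $(g,b)$ for the maximum of the two supremum norms. We call $u\in C(U)$ a \textit{local value function} for $g$ on $U$ if $u\ge g$ and $u=u^B_{g,u}$ on every ball $B$ with $\overline B\subset U$. Its contact set is $\Lambda(u):=\{x\in U:u(x)=g(x)\}$. We use the following standard facts, see \cite[Chapter 3]{bl} and \cite[Section IV.3]{bg}.
\begin{itemize}
\item If $B$ is a ball and $b\ge g$ on $\partial B$, then $u^B_{g,b}$ is continuous on $\overline B$ and is a local value function on $B$.
\item A local value function $u$ is harmonic on $U\setminus\Lambda(u)$. There is a continuous nondecreasing additive functional $\Gamma$ on $[0,\tau^U)$ such that $e^{-rt}u(X_t)+\int_0^te^{-rs}d\Gamma_s$ is a local martingale there. The measure $d\Gamma$ is carried by $\{t:X_t\in\Lambda(u)\}$.
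\item If $g\in C^2$, then $u\in W^{2,p}_{\mathrm{loc}}(U)$ for all $p<\infty$, hence $u\in C^1(U)$, and
\begin{align}
Lu=\one_{\Lambda(u)}Lg\le0\quad\text{a.e.}\label{eq:obstacle}
\end{align}
\end{itemize}

There are two degeneracies to be ruled out. We say that $g\in C_b$ \textit{has a tie} if it has a local value function $u$ on some $U$ with the following property. For some $x\in U$, with positive $\PR_x$-probability, there is $t\in(0,\tau^U)$ such that $X_t\in\Lambda(u)$ and $\Gamma$ is constant in a neighbourhood of $t$. At such a time both stopping and waiting are optimal. We call $g_1,g_2\in C_b^2$ \textit{aligned} if they have local value functions on a common connected open set $U$ whose contact sets agree a.e.\ and have neither zero nor full measure in $U$.

Until the end of Lemma \ref{lem:generic} we assume $d\ge2$. Moreover, $B$ is one of the countably many balls with rational centre and rational radius $\varrho\le1$, and $M\in\N$. The open ball or cube obtained by dilating $B$ or a cube $Q$ about its centre by a factor $s$ is denoted by $sB$ or $sQ$. Constants $c,C>0$ may change from line to line and depend only on $L$, $B$ and $M$.

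\begin{lemma}\label{lem:entropy}
Let $h\in C_b$ and $\ell\in\N$. Consider all $u$ with $|u|\le M$ on $\overline{3B}$ that are local value functions on a neighbourhood of $\overline{3B}$ for some $g\in C_b$ with $|g-h|\le2^{-\ell}$ outside $\frac32B$. These functions can be divided into at most $\exp(C\ell^d)$ classes such that two members of a class differ by at most $C2^{-\ell}$ on $\partial(2B)$.
\end{lemma}

\begin{remark*}
For linear equations, iterating Caccioppoli's inequality is a known way to approximate spaces of solutions, see \cite{babuska,bh}. We apply this idea to differences of value functions. Working near spheres gives the exponent $d$ rather than $d+1$, which is essential for $d=2$.
\end{remark*}

\begin{proof}
Let $\rho:=\varrho/(9\ell)$ and $O_m:=\{x:\dist(x,\partial(2B))\le3(\ell-m)\rho\}$ for $m=0,\dots,\ell$. Fix a smooth $\tilde h$ with $|\tilde h-h|\le2^{-\ell}$ on $\overline{3B}$. For each $g$, a cut-off gives a smooth $\tilde g$ with $|\tilde g-g|\le2^{1-\ell}$ on $\overline{3B}$ and $\tilde g=\tilde h$ near $O_0$. Replacing $u$ by $u^{3B}_{\tilde g,u+2^{1-\ell}}$ changes it by at most $2^{1-\ell}$. So we may assume that all our functions belong to the same smooth payoff near $O_0$.

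Let $w=u-u'$ be the difference of two of them. On $\{w>0\}$ we have $Lu=0\ge Lu'$ a.e., and symmetrically on $\{w<0\}$. Hence $wLw\ge0$ a.e.\ near $O_0$, and consequently $(L+r)(w^2)\ge0$. Thus $w^2$ satisfies the maximum principle and the local maximum principle \cite[Theorems 9.1 and 9.20]{gt}. For $B_{3\rho}(x)\subset O_0$ we obtain
\[
w(x)^2\le C\rho^{-d}\int_{B_\rho(x)}w^2,\qquad \int_{B_{2\rho}(x)}|\nabla w|^2\le C\rho^{d-2}\sup_{B_{3\rho}(x)}w^2 .
\]
The second estimate is Caccioppoli's inequality. It follows by multiplying $wLw\ge0$ by the square of a cut-off function and integrating by parts.

Take a grid of cubes $P$ of diameter $\beta\rho$, $\beta\le1$, and let $w_P$ be the mean of $w$ over $P$. Poincar\'e's inequality on the cubes meeting $B_\rho(x)$ and the two estimates give
\begin{align}
|w(x)|\le C_1\max_{P\cap B_\rho(x)\ne\varnothing}|w_P|+C_1\beta\sup_{B_{3\rho}(x)}|w|\label{eq:means}
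\end{align}
with $C_1\ge1$ independent of $\beta$. Fix $\beta:=1/(4C_1)$.

Suppose that the members of some class differ by at most $\Delta$ on $O_m$. At most $C\ell^{d-1}$ cubes $P$ lie within distance $\rho$ of $\partial O_{m+1}$. Subdivide the class so that the mean over each of these cubes varies by at most $\Delta/(4C_1)$. This produces at most $\exp(C\ell^{d-1})$ subclasses. By \eqref{eq:means}, the members of a subclass differ by at most $\Delta/2$ on $\partial O_{m+1}$, and hence on $O_{m+1}$ by the maximum principle. We start with one class and $\Delta=2M+2$. After $\ell$ steps we reach $O_\ell=\partial(2B)$.
\end{proof}

We now introduce the perturbations. Let $\mathcal Q_n$ be the set of half-open dyadic cubes of side $2^{-n}$ that meet $B$. Fix an integer $\alpha\ge3$ such that for $x\in Q\in\mathcal Q_n$ and Borel sets $H\subset3Q$ with $|H|\ge|Q|/2$
\begin{align}
\Ex_x\Big[\int_0^{\tau^{\alpha Q}}e^{-rt}\one_H(X_t)\,dt\Big]\ge c\,4^{-n}.\label{eq:occupation}
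\end{align}
This is possible because \eqref{eq:gauss} bounds $\PR_x(X_t\in H)$ from below for $t\in[4^{-n}/2,4^{-n}]$, while $\PR_x(\tau^{\alpha Q}\le4^{-n})\to0$ uniformly as $\alpha\to\infty$.

Let $\chi_Q$ be rescaled translates of one smooth function with $\one_{\alpha Q}\le\chi_Q\le\one_{2\alpha Q}$. We only consider $n\ge n_0$, where $n_0\ge3$ is so large that $2\alpha Q\subset\frac32B$ for all $Q\in\mathcal Q_n$. Put
\[
\ell_n:=\lceil n\sqrt{\log n}\rceil,\qquad N_n:=\lceil(n\log n)^{d-1}\rceil,\qquad\kappa_n:=2^{-(d+2)n}.
\]
A family $I\subset\mathcal Q_n$ is \textit{admissible} if it has $N_n$ elements and the cubes $2\alpha Q$, $Q\in I$, are disjoint. Any $(2\alpha)^dN_n$ cubes of $\mathcal Q_n$ contain an admissible family. For $z\in\R^I$ we write $|z|:=\max_Q|z_Q|$ and $z\cdot\chi:=\sum_{Q\in I}z_Q\chi_Q$, so that $\|z\cdot\chi\|_\infty=|z|$.

Let $\pi$ be the uniform distribution on $B$. Define $\Phi(g,b)$ by the right hand side of \eqref{eq:value} with $U=2B$ and $\Ex_\pi$ in place of $\Ex_x$. It is again $1$-Lipschitz. For admissible $I$, let $\mathcal B_{n,I}$ be the set of $g\in C_b$ with the following property. There are a local value function $u$ for $g$ near $\overline{3B}$ with $|u|\le M$ on $\overline{3B}$ and a vector $p\in[0,1]^I$ such that
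\begin{align}
\Phi(g+z\cdot\chi,u)\ge\Phi(g,u)+p\cdot z+\kappa_n|z|\qquad\text{for all }z\in\R^I.\label{eq:corner}
\end{align}
Let $\mathcal B_n$ be the union of the sets $\mathcal B_{n,I}$. The next lemma says that a tie produces such corners of $\Phi$ at many scales.

\begin{lemma}\label{lem:corner}
If $g$ has a tie, then there are $B$ and $M$ such that $g\in\bigcup_{n=m}^{m^3}\mathcal B_n$ for all large $m$.
\end{lemma}

\begin{proof}
Let $u$ and $U$ be as in the definition of a tie. We apply the Markov property at a rational time shortly before the tie and use that $X$ has densities. This gives a ball $B$ with $\overline{3B}\subset U$ such that
\[
\eta:=\inf\{t\ge0:X_t\in\Lambda(u)\}\wedge\tau^{2B},\qquad\eta^*:=\inf\{t\ge0:\Gamma_t>0\}\wedge\tau^{2B}
\]
satisfy $\PR_\pi(\eta<\eta^*,X_\eta\in B)>0$. Note that $\eta\le\eta^*$. Choose $M\ge\max_{\overline{3B}}|u|$, and choose $\gamma>0$ such that
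\[
G:=\big\{X_\eta\in B,\ \Ex_\pi[e^{-r(\eta^*-\eta)}\mid\mathcal F_\eta]\le1-\gamma\big\}
\]
has positive probability. Then $\nu:=\Ex_\pi[e^{-r\eta}\one_G\one_{\{X_\eta\in\,\cdot\,\}}]$ is a nonzero measure on $B$.

We first show that $\nu$ is spread over many cubes. Let $R$ be the $r$-resolvent of $X$. For measurable $\phi\ge0$, the strong Markov property and the upper bound in \eqref{eq:gauss} give
\[
\int R\phi\,d\nu\le\int R\phi\,d\pi\le C\int\phi(y)\,dy .
\]
Integrating the lower bound in \eqref{eq:gauss} over the time intervals $[4^{-n-1},4^{-n}]$, we deduce that
\[
\sum_n2^{n(d-2)}\,\nu\big(\{x:|x-y|<2\sqrt d\,2^{-n}\}\big)\le C
\]
for a.e.\ $y$. The left hand side is lower semicontinuous, so this holds for all $y$. Integration with respect to $\nu$ yields
\begin{align}
\sum_n2^{n(d-2)}\sum_{Q\in\mathcal Q_n}\nu(Q)^2<\infty.\label{eq:energy}
\end{align}

Call $Q\in\mathcal Q_n$ heavy if $\nu(Q)\ge2^{-(d+1)n}$, and let $H_n$ be the number of heavy cubes. For large $n$ they carry at least half of the mass of $\nu$. By the Cauchy--Schwarz inequality and \eqref{eq:energy}, the series $\sum_n2^{n(d-2)}/H_n$, taken over large $n$, converges. In contrast, $\sum_{n=m}^{m^3}2^{n(d-2)}/N_n$ stays bounded away from $0$ as $m\to\infty$. For $d=2$ it tends to $\log3$. So for each large $m$ there is $n\in[m,m^3]$ with $H_n\ge(2\alpha)^dN_n$. We fix such an $n$ and an admissible family $I$ of heavy cubes.

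Let $G_Q:=G\cap\{X_\eta\in Q\}\in\mathcal F_\eta$. For $I'\subset I$ let $\eta^{I'}$ equal $\eta^*$ on $\bigcup_{Q\in I'}G_Q$ and $\eta$ otherwise. At this stopping time $\Gamma$ vanishes and $X$ lies in $\Lambda(u)\cup\partial(2B)$, so it attains $\Phi(g,u)$. Define $q^{I'}\in[0,1]^I$ and $v^Q\in\R^I$ by
\[
q^{I'}\cdot z=\Ex_\pi\big[e^{-r\eta^{I'}}(z\cdot\chi)(X_{\eta^{I'}})\big],\qquad v^Q\cdot z=\Ex_\pi\big[\one_{G_Q}\big(e^{-r\eta}z_Q-e^{-r\eta^*}(z\cdot\chi)(X_{\eta^*})\big)\big].
\]
Then $q^{I'}=q^\varnothing-\sum_{Q\in I'}v^Q$. With $p:=(q^\varnothing+q^I)/2$ it follows that
\[
\Phi(g+z\cdot\chi,u)-\Phi(g,u)\ge\max_{I'\subset I}q^{I'}\cdot z=p\cdot z+\frac12\sum_{Q\in I}|v^Q\cdot z| .
\]
If $|z_Q|=|z|$, the definition of $G$ gives $|v^Q\cdot z|\ge\gamma\nu(Q)|z|$. Since $\gamma2^{-(d+1)n}\ge2\kappa_n$ for large $n$, this proves \eqref{eq:corner}.
\end{proof}

\begin{lemma}\label{lem:generic}
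Let $d\ge2$.
\begin{enumerate}[(i)]
\item\label{ties} For $0\le k\le\infty$, the functions that have a tie form a negligible subset of $C_b^k$.
\item\label{aligned} For $2\le k\le\infty$, the aligned pairs form a negligible subset of $C_b^k\times C_b^k$.
\end{enumerate}
\end{lemma}

\begin{remark*}
That a convex function has few high-dimensional corners goes back to \cite{ak}. Bernard and Contreras \cite{bc} used this principle to obtain a generic property for all members of a finite-dimensional family of variational problems at once. Our family of boundary data is infinite-dimensional, and Lemma \ref{lem:entropy} takes the place of the dimension count.
\end{remark*}

\begin{proof}
Fix $B$ and $M$. Let $\xi_Q$ be independent and uniformly distributed on $[0,1]$ under a probability measure $\mathbf P$, and set
\[
\Xi:=\sum_{n\ge n_0}2^{-\ell_n}\sum_{Q\in\mathcal Q_n}\xi_Q\chi_Q .
\]
Since $n=o(\ell_n)$, the law of $\Xi$ has compact support in $C_b^\infty$. For given $n$ we abbreviate $\delta:=2^{-2\ell_n}$.

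\eqref{ties} We claim that for all large $n$ and all $h_0\in C_b$
\begin{align}
\mathbf P\big(h_0+\Xi\in\overline{\mathcal B_n}\big)\le2^{-n},\label{eq:prob}
\end{align}
where the closure is taken in $C_b$. Given this, the sets $C_b^k\cap\bigcap_{m\ge m_0}\bigcup_{n=m}^{m^3}\overline{\mathcal B_n}$ are closed and shy in $C_b^k$. As $B$, $M$ and $m_0$ vary, they cover all functions with a tie by Lemma \ref{lem:corner}.

To prove \eqref{eq:prob}, fix an admissible $I\subset\mathcal Q_n$ and condition on all $\xi_Q$ with $Q\notin I$. Then $h_0+\Xi=h+y\cdot\chi$, where $h$ is fixed and $y$ is uniform on $[0,2^{-\ell_n}]^I$. Let $\mathcal Y$ be the closed set of those $y$ with $h+y\cdot\chi\in\overline{\mathcal B_{n,I}}$. For each $y\in\mathcal Y$ choose $g^y\in\mathcal B_{n,I}$ within distance $\delta$ of $h+y\cdot\chi$, together with corresponding $u^y$ and $p^y$.

Outside $\frac32B$ all $g^y$ are within $\delta$ of $h$. We apply Lemma \ref{lem:entropy} with $\ell=2\ell_n$ and also subdivide the cube $[0,1]^I$. This divides $\mathcal Y$ into at most $\exp(C\ell_n^d+CnN_n)$ classes such that within a class
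\[
|u^y-u^{y'}|\le C\delta\ \text{ on }\partial(2B),\qquad\sum_{Q\in I}|p^y_Q-p^{y'}_Q|\le\kappa_n .
\]
Let $y,y'$ belong to the same class. Put $z:=y'-y$ and $F(a):=\Phi(h+a\cdot\chi,u^y)$. By \eqref{eq:corner} for $g^y$ and for $g^{y'}$ and the Lipschitz property of $\Phi$,
\begin{align*}
F(y')&\ge F(y)+p^y\cdot z+\kappa_n|z|-C\delta,\\
F(y)&\ge F(y')-p^{y'}\cdot z+\kappa_n|z|-C\delta .
\end{align*}
Adding these inequalities gives
\begin{align}
|y-y'|\le C\delta/\kappa_n.\label{eq:diam}
\end{align}
So each class lies in a cube of conditional probability at most $(C2^{-\ell_n}/\kappa_n)^{N_n}$. There are at most $\exp(CnN_n)$ admissible families. Hence the probability in \eqref{eq:prob} is at most
\begin{align}
\exp\big(C\ell_n^d+CnN_n-\ell_nN_n\log2\big).\label{eq:count}
\end{align}
As $n=o(\ell_n)$ and $\ell_n^{d-1}=o(N_n)$, this proves \eqref{eq:prob}.

\eqref{aligned} For admissible $I\subset\mathcal Q_n$, let $\mathcal C_{n,I}$ be the set of $(g_1,g_2)\in C_b^2\times C_b^2$ that have local value functions $u_1,u_2$ near $\overline{3B}$ with the following properties. They are bounded by $M$ on $\overline{3B}$, the set $K:=\Lambda(u_1)$ agrees with $\Lambda(u_2)$ a.e., and
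\begin{align}
Q\cap K\ne\varnothing,\qquad|3Q\setminus K|\ge|Q|/2\qquad\text{for all }Q\in I.\label{eq:boundary}
\end{align}
Let $\mathcal C_n$ be the union of these sets.

For an aligned pair, connectedness of $U$ gives a ball $B$ with $\overline{3B}\subset U$ and $0<|K\cap B|<|B|$. Let $K_n$ be the union of those $Q\in\mathcal Q_n$ with $|Q\cap K|>|Q|/2$. By Lebesgue's density theorem, $\one_{K_n}\to\one_K$ in $L^1(B)$. By the relative isoperimetric inequality, the perimeter of $K_n$ in $B$ stays bounded away from $0$. So the number of cubes in $K_n$ that share a face with a cube of $\mathcal Q_n$ outside $K_n$ is at least a positive multiple of $2^{n(d-1)}$. These cubes satisfy \eqref{eq:boundary}. Thus, for suitable $M$, the pair lies in $\mathcal C_n$ for all large $n$.

It therefore suffices to bound the probability that a translate of $(\Xi,-\Xi)$ lies in the $C_b^2$-closure of $\mathcal C_n$ by \eqref{eq:count}. After conditioning as before, the translate equals $(h_1+y\cdot\chi,h_2-y\cdot\chi)$. For each $y$ for which it lies in $\overline{\mathcal C_{n,I}}$, choose a pair in $\mathcal C_{n,I}$ within $C_b^2$-distance $\delta$ and corresponding $u_1,u_2$. By Lemma \ref{lem:entropy}, these $y$ fall into $\exp(C\ell_n^d)$ classes in which $u_1$ and $u_2$ vary by at most $C\delta$ on $\partial(2B)$. It remains to prove \eqref{eq:diam} for $y,y'$ in the same class. We mark the objects belonging to $y'$ by primes. Exchanging $y$ and $y'$ if necessary, there is $Q\in I$ with $a:=y_Q-y'_Q=|y-y'|$.

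Put $\bar g:=g_1+g_2$ and $\bar u:=u_1+u_2$. By \eqref{eq:obstacle} we have $L\bar u=\one_KL\bar g\le0$ a.e., and $\{\bar u=\bar g\}=K$ up to a null set. So It\^o's formula shows that $\bar u=u^{2B}_{\bar g,\bar u}$. The two perturbations cancel in the sum, so $\bar g$ and $\bar g'$ differ by at most $C\delta$ in $C_b^2$. Therefore
\[
v:=(\bar u'-\bar g')-(\bar u-\bar g)\quad\text{satisfies}\quad|v|\le C\delta\ \text{ on }2B .
\]
Up to null sets, $\{v>0\}$ contains $K\setminus K'$ and is disjoint from $K'$. Both $Lg_1$ and $Lg_2$ are nonpositive a.e.\ on $K$. Hence, a.e.\ on $\{v>0\}$,
\[
Lv=L(\bar g-\bar g')-\one_KL\bar g\ge\one_K|Lg_1|-C\delta .
\]
Choose $x\in Q\cap K'$, and write $T:=\tau^{\alpha Q}$ and $R_T\phi:=\Ex_x[\int_0^Te^{-rt}\phi(X_t)\,dt]$. Tanaka's formula for the positive part of $e^{-rt}v(X_t)$ gives $R_T(\one_{\{v>0\}}Lv)\le C\delta$, and so
\begin{align}
R_T\big(\one_{K\setminus K'}|Lg_1|\big)\le C\delta.\label{eq:kato}
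\end{align}

Now let $w:=u_1-u_1'$. Then $w\le a+C\delta$ on $2B$, and $w(x)\ge g_1(x)-g_1'(x)\ge a-C\delta$ because $x\in K'$. On $\alpha Q$ the function $(y-y')\cdot\chi$ is the constant $a$. So \eqref{eq:obstacle} yields
\[
-Lw\le ra\one_K+\one_{K\setminus K'}|Lg_1|+C\delta\quad\text{a.e.\ on }\alpha Q .
\]
By Dynkin's formula and \eqref{eq:kato},
\[
a-C\delta\le w(x)\le a\big(\Ex_x[e^{-rT}]+rR_T\one_K\big)+C\delta=a\big(1-rR_T\one_{\R^d\setminus K}\big)+C\delta .
\]
With \eqref{eq:occupation} and \eqref{eq:boundary} we conclude that $a\le C4^n\delta\le C\delta/\kappa_n$, which is \eqref{eq:diam}.
\end{proof}

We turn to the game, where any $d\ge1$ is allowed. Fix $g<f$ in $C_b$ and a Markovian randomized stopping time $\tau$ of the opponent with data $(D,A)$. Let $V$ be the best reply value and $\Lambda:=\{V=g\}$. Clearly $V\ge g$, and $V=f$ outside $D$. Hence $\Lambda\subset D$. With $A_{0-}:=0$ put
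\begin{align*}
Y_t&:=\int_{[0,t]}e^{-rs}f(X_s)\,d(-e^{-A_s})+e^{-rt-A_t}g(X_t),\\
\hat Y_t&:=Y_t+e^{-rt-A_t}(V-g)(X_t).
\end{align*}
Stopping at $T$ yields $\Ex_x[Y_{T-}]$, where $Y_{0-}:=g(X_0)$. The only possible jump of $Y$ is an upward jump at $\tau^D$, so $V(x)=\sup_T\Ex_x[Y_T]$.

We use two facts from the general theory of optimal stopping, applied to the process killed at $\tau$; see \cite{elk,elm} and, for this application, \cite[Section 3]{dgm2}. First, $\hat Y$ is the right-continuous Snell envelope of $Y$. Second, from any fixed time on, $\hat Y$ is a martingale until it first meets $Y$.

\begin{lemma}\label{lem:reply}
\begin{enumerate}[(i)]
\item\label{lower} Every point is the centre of a ball $B$, not depending on $\tau$, such that $V\ge u^B_{g,g}$ on $B$.
\item\label{closed} The set $\Lambda$ is closed, and $\eta_\Lambda$ attains $V(x)$ for every $x$.
\item\label{local} Let $U$ be open, and suppose that $A=0$ on $[0,\tau^{U\setminus\Lambda})$ a.s.\ for every starting point. Then $V$ is a local value function for $g$ on $U$.
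\end{enumerate}
\end{lemma}

\begin{proof}
\eqref{lower} Given $x_0$, let $\varphi(x):=\frac12(f+g)(x_0)-\beta|x-x_0|^2$. For large $\beta$ and a small ball $B$ centred at $x_0$, we have $L\varphi\le0$ and $g<\varphi<f$ on $\overline B$. Then $e^{-rt}\varphi(X_t)$ is a supermartingale up to $\tau^B$. So for $x\in B$ and stopping times $T\le\tau^B$,
\begin{align}
V(x)\ge\Ex_x[\hat Y_T]&\ge\Ex_x\big[e^{-rT}\big((1-e^{-A_T})\varphi(X_T)+e^{-A_T}V(X_T)\big)\big]\notag\\
&\ge\Ex_x[e^{-rT}(V\wedge\varphi)(X_T)].\label{eq:barrier}
\end{align}
The claim follows since $V\wedge\varphi\ge g$.

\eqref{closed} For every $x_0$,
\begin{align}
\big(V(x_0)-V(X_t)\big)^+\to0\quad\text{in $\PR_{x_0}$-probability as }t\searrow0.\label{eq:fine}
\end{align}
For $x_0\in D$ this follows from the right continuity of $\hat Y$. For $x_0\notin D$ it follows from \eqref{eq:exact} and $V\ge\Ex_\bullet[e^{-r\tau}f(X_\tau)]$. By \eqref{eq:barrier} with $T=t\wedge\tau^B$,
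\[
V(x)\ge e^{-rt}\Ex_x[(\one_B(V\wedge\varphi))(X_t)]-C\,\PR_x(\tau^B\le t).
\]
The first term is continuous in $x$. The second tends to $0$ as $t\searrow0$, uniformly near $x_0$. Letting $x\to x_0$ and then $t\searrow0$, we get $\liminf_{x\to x_0}V(x)\ge(V\wedge\varphi)(x_0)$. If $x_0\notin\Lambda$, the right hand side exceeds $g(x_0)$. Thus $\Lambda$ is closed.

For $s>0$ let $T_s:=\inf\{t\ge s:X_t\in\Lambda\}$. Since $\hat Y$ is constant from $\tau^D$ on, we have $\Ex_x[\hat Y_{T_s}]=\Ex_x[\hat Y_s]$. Letting $s\searrow0$ gives $V(x)=\Ex_x[\hat Y_{\eta_\Lambda}]=\Ex_x[Y_{\eta_\Lambda}]$. As $\Lambda\subset D$, the process $Y$ does not jump at $\eta_\Lambda$. So $\eta_\Lambda$ is optimal.

\eqref{local} By assumption $\hat Y_t=e^{-rt}V(X_t)$ until $X$ leaves $U\setminus\Lambda$, and it is a martingale during that time. Hence $V$ is harmonic on $U\setminus\Lambda$. As $V\ge g$ with equality on $\Lambda$, it is lower semicontinuous on $U$. Let $B$ be a ball with $\overline B\subset U$. Choose continuous $b_n\ge g$ on $\partial B$ increasing to $V$, and put $u_n:=u^B_{g,b_n}$.

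Suppose that $u_n-V$ has a positive maximum $\eps$ over $\overline B$. It is attained at some $x\in B$, and $u_n$ is harmonic near $x$ since $u_n(x)>g(x)$. For the exit time $T$ from a sufficiently small ball around $x$,
\[
V(x)\ge\Ex_x[e^{-rT}(u_n-\eps)(X_T)]=u_n(x)-\eps\Ex_x[e^{-rT}]>V(x),
\]
a contradiction. Here the first inequality follows from harmonicity of $V$ if $x\notin\Lambda$. If $x\in\Lambda$, it follows from \eqref{eq:barrier} with $x_0=x$, because $u_n-\eps\le V\wedge\varphi$ near $x$. Thus $u_n\le V$.

Conversely, let $T:=\tau^{B\setminus\Lambda}$. The assumption and $\Lambda\subset D$ imply $U\subset D$, so $A_T=0$. Therefore
\[
V(x)=\Ex_x[e^{-rT}V(X_T)]\le u_n(x)+\Ex_x[e^{-r\tau^B}(V-b_n)(X_{\tau^B})],\qquad x\in B.
\]
The last term decreases to $0$, locally uniformly in $B$ by Dini's theorem. So $V$ is continuous on $U$, and $V=\lim u_n=u^B_{g,V}$ on $B$.
\end{proof}

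\begin{remark*}
The normalization \eqref{eq:exact} destroys no equilibria, because a normalized pair with $J_i=V_i$ a.e.\ is an equilibrium. Indeed, \eqref{eq:fine} then gives $\liminf_{t\searrow0}\Ex_x[J_i(X_t)]\ge V_i(x)$ for all $x$. For $x\in D_1\cup D_2$ the left hand side equals $J_i(x)$, by the Markov property and \eqref{eq:exact}. There are no other points. At $x\notin D_1\cup D_2$ the game started from $X_t$ would end almost at once, so the two players could not both get almost $f_i(x)=V_i(x)$.
\end{remark*}

Now consider an equilibrium. We write $Y^i$, $\hat Y^i$ and $\Lambda_i$ for the above objects of player $i$, we return to the notation $D=D_1\cap D_2$, and we put $K:=\Lambda_1\cap\Lambda_2$. Since $J_i=g_i$ outside $D_i$,
\begin{align}
\R^d\setminus D_i\subset\Lambda_i\subset D_j,\qquad\text{and hence}\qquad K\subset D.\label{eq:sets}
\end{align}
Equality holds throughout in $J_i(x)\le\Ex_x[Y^i_{\tau_i}]\le\Ex_x[\hat Y^i_{\tau_i}]\le V_i(x)$. So $Y^i=\hat Y^i$ at $\tau_i$, and the compensator of $\hat Y^i$ vanishes at $\tau_i$. Given $X$, the time $\tau_i$ has law $e^{-A^i}dA^i$ on $[0,\zeta)$ and exceeds each $t<\zeta$ with positive probability. Therefore, on $[0,\zeta)$,
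\begin{align}
dA^i\text{ is carried by }\{t:X_t\in\Lambda_i\}\quad\text{and}\quad\hat Y^i\text{ agrees with a continuous martingale.}\label{eq:optimal}
\end{align}

\begin{lemma}\label{lem:structure}
Suppose that neither $g_1$ nor $g_2$ has a tie. Then every equilibrium has the following properties.
\begin{enumerate}[(i)]
\item\label{alone} Almost surely $X$ does not visit $\Lambda_1\triangle\Lambda_2$ during $(0,\zeta)$. In particular, on $[0,\zeta)$ both $dA^1$ and $dA^2$ are carried by $\{t:X_t\in K\}$.
\item\label{lvf} $J_i$ is a local value function for $g_i$ on $D_j^\circ$.
\item\label{rates} If $g_1,g_2\in C_b^2$, the conclusions of Theorem \ref{thm:main} \eqref{diff} hold.
\end{enumerate}
\end{lemma}

\begin{proof}
\eqref{alone} Let $U:=\R^d\setminus\Lambda_j$. By \eqref{eq:sets} we have $U\setminus\Lambda_i\subset D$, and by \eqref{eq:optimal} we have $A^j=0$ on $[0,\tau^U\wedge\zeta)$. So Lemma \ref{lem:reply} \eqref{local} shows that $V_i$ is a local value function on $U$. On $[0,\tau^U\wedge\zeta)$ the process $e^{-rt}V_i(X_t)=\hat Y^i_t$ agrees with a martingale, so the corresponding $\Gamma$ vanishes there. As $g_i$ has no tie, $X$ does not visit $\Lambda_i$ during $(0,\tau^U\wedge\zeta)$. The Markov property at rational times now excludes all visits to $\Lambda_i\setminus\Lambda_j$ during $(0,\zeta)$. The second claim follows from \eqref{eq:optimal}.

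\eqref{lvf} By \eqref{eq:sets}, the set $D_j^\circ\setminus\Lambda_i$ is contained in $D\setminus K$. By \eqref{alone}, $A^j$ vanishes until $X$ leaves this set. So Lemma \ref{lem:reply} \eqref{local} applies with $U=D_j^\circ$.

\eqref{rates} Differentiability follows from \eqref{lvf}. By \eqref{eq:optimal} and It\^o's formula, $w_t:=(V_i-g_i)(X_t)$ is a nonnegative continuous semimartingale on $[0,\zeta)$. Its finite variation part is
\begin{align}
\big(rw_t-Lg_i(X_t)\big)\,dt-(f_i-V_i)(X_t)\,dA^j_t.\label{eq:drift}
\end{align}
The restriction of this measure to $\{t:w_t=0\}$ is half the local time of $w$ at $0$, see \cite[Theorem VI.1.7]{ry}, and is thus nonnegative. Together with \eqref{alone} this gives $dA^j_t\le(\one_K\psi_j^*)(X_t)\,dt$ on $[0,\zeta)$. By Motoo's theorem \cite[Section 66]{sharpe}, an absolutely continuous additive functional has a density of the form $\psi_j(X_t)$.

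Finally, $\Lambda_i=K$ a.e.\ on $D^\circ$ by \eqref{alone}. So $LV_i=\one_KLg_i$ a.e.\ on $D^\circ$ by \eqref{lvf} and \eqref{eq:obstacle}. Comparing It\^o's formula for $V_i-g_i$ with \eqref{eq:drift} gives $\psi_j=\one_K\psi_j^*$ a.e.\ on $D^\circ$.
\end{proof}

Let $Z(g)$ be the set of points $x$ with $u^B_{g,g}(x)=g(x)$ for some ball $B\ni x$. These are the points at which stopping is locally optimal. By Lemma \ref{lem:reply} \eqref{lower} we always have $\Lambda_i\subset Z(g_i)$. By Dynkin's formula, $x\notin Z(g)$ if $g$ is $C^2$ near $x$ and $Lg(x)>0$.

\begin{lemma}\label{lem:exist}
Suppose that neither $g_1$ nor $g_2$ has a tie and that $Z(g_1)\cap Z(g_2)=\varnothing$. Then every equilibrium is pure, and there is an equilibrium consisting of the hitting times of two disjoint closed sets.
\end{lemma}

\begin{proof}
In every equilibrium $K=\varnothing$, so purity follows from Lemma \ref{lem:structure} \eqref{alone}. For existence we use Schauder's theorem. The absence of ties will provide the continuity of the map.

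Take a locally finite cover of $\R^d$ by balls $B$ as in Lemma \ref{lem:reply} \eqref{lower} for player $i$. Let $v_i$ be the supremum of the functions $u^B_{g_i,g_i}$, each extended by $g_i$ outside $B$. Then $v_i$ is continuous, and every best reply value of player $i$ dominates $v_i$. The closed sets $Z_i:=\{v_i=g_i\}\subset Z(g_i)$ are disjoint. Choose disjoint open sets $U_i\supset Z_i$ whose complements are locally finite unions of closed cubes. Every point of these complements is regular. Let $M$ be a bound for all $|g_i|$ and $|f_i|$, and consider the closed convex set
\[
\mathcal K:=\{(b_1,b_2)\in C(\partial U_1)\times C(\partial U_2):v_i\le b_i\le M\}
\]
with the topology of locally uniform convergence.

Let $(b_1,b_2)\in\mathcal K$. Since $b_i>g_i$ on $\partial U_i$, it has an extension in $C_b$ that exceeds $g_i$ everywhere. With this extension as second-mover payoff, $u^{U_i}_{g_i,b_i}$ is the best reply value against $\tau^{U_i}$. By Lemma \ref{lem:reply}, it is a local value function on $U_i$, and its contact set $S_i[b_i]\subset U_i$ is closed in $\R^d$. By monotonicity, $S_i[b_i]\subset\hat S_i:=S_i[v_i]$.

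Let $V_i[b_j]$ be the best reply value of player $i$ against the hitting time of $S_j[b_j]$ in the original game. Define
\[
\Psi(b_1,b_2):=\big(V_1[b_2]\vert_{\partial U_1},\,V_2[b_1]\vert_{\partial U_2}\big).
\]
The function $V_i[b_j]$ lies between $v_i$ and $M$. It is harmonic outside the closed set $Z_i\cup\hat S_j$, which is disjoint from $\partial U_i$. So $\Psi$ maps $\mathcal K$ into a compact subset of $\mathcal K$.

To prove continuity, let $b_j^n\to b_j$. The corresponding local value functions on $U_j$ satisfy $u^n\to u$ locally uniformly. Denote their contact sets by $S^n,S$ and the hitting times by $\eta^n,\eta$. Fix $x\in\partial U_i$. We claim that $\eta^n\to\eta$ in $[0,\infty]$ in $\PR_x$-probability. A compact set disjoint from $S$ is disjoint from $S^n$ for large $n$, since $u-g_j$ is bounded away from $0$ on its intersection with $\hat S_j$. Hence $\liminf\eta^n\ge\eta$.

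For the other direction, note that $\eta>0$ and that $\Gamma$ does not increase shortly before $\eta$. As $g_j$ has no tie, it increases immediately after $\eta$. So, a.s.\ on $\{\eta<\infty\}$, the point $y=X_\eta$ satisfies $\PR_y(\Gamma_t>0\text{ for all small }t>0)=1$. For such $y$ take a ball $B\ni y$ with $\overline B\subset U_j$, and let $T_n:=\tau^{B\setminus S^n}$. Since $u^n$ is harmonic off $S^n$,
\[
\Ex_y\Big[\int_0^{T_n}e^{-rt}\,d\Gamma_t\Big]=u(y)-\Ex_y[e^{-rT_n}u(X_{T_n})]\le2\max_{\overline B}|u^n-u|\to0 .
\]
Thus $T_n\to0$ in $\PR_y$-probability, and the strong Markov property proves the claim.

By Lemma \ref{lem:reply} \eqref{closed}, player $i$ may restrict herself to stopping times that stop in $Z_i$ or never. The closed set $Z_i$ is disjoint from $\hat S_j$. So for each $t$, the probability that $X$ visits $Z_i$ before $t$ at a time between $\eta^n$ and $\eta$ tends to $0$. Hence her rewards converge uniformly over these stopping times, and $V_i[b_j^n](x)\to V_i[b_j](x)$. By equicontinuity, $\Psi$ is continuous.

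Let $(b_1,b_2)$ be a fixed point of $\Psi$ and $V_i:=V_i[b_j]$. The opponent does not stop in $\overline{U_i}$, so $\hat Y^i_t=e^{-rt}V_i(X_t)$ for $t\le\tau^{U_i}$ when $X_0\in U_i$. As $V_i=b_i$ on $\partial U_i$, the two properties of the Snell envelope give $V_i=u^{U_i}_{g_i,b_i}$ on $U_i$. Since $\{V_i=g_i\}\subset Z_i\subset U_i$, this set equals $S_i[b_i]$. By Lemma \ref{lem:reply} \eqref{closed}, the hitting times of $S_1[b_1]$ and $S_2[b_2]$ are best replies to each other.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
First let $k\ge2$. Let $\mathcal N$ consist of the aligned pairs and of the pairs in which $g_1$ or $g_2$ has a tie. It is negligible by Lemma \ref{lem:generic}. Part \eqref{diff} is Lemma \ref{lem:structure} \eqref{rates}. Part \eqref{exist} follows from Lemma \ref{lem:exist}, since $Z(g_i)\subset\{Lg_i\le0\}$.

For \eqref{pure}, consider an equilibrium with closed stopping regions, so that $D\setminus D^\circ$ is polar. By Lemma \ref{lem:structure}, $J_1$ and $J_2$ are local value functions on $D^\circ$ whose contact sets agree with $K$ a.e.\ on $D^\circ$. As $g_1,g_2$ are not aligned, $K$ has zero or full measure in each component of $D^\circ$.

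If $K$ has measure zero in every component, then $|K|=0$, because $K\subset D$ and polar sets are null. In this case the equilibrium is pure by \eqref{diff}.

Otherwise the closed set $K$ contains the closure of some component $O$. By \eqref{eq:sets} we have $\partial O\subset D\setminus D^\circ$, so $\partial O$ is polar. Thus $X$ never leaves $O$ when started there, and \eqref{eq:gauss} forces $\overline O=\R^d$. Hence $K=D=\R^d$. By \eqref{diff}, we have the full attrition equilibrium.

Now let $k\le1$. For a ball $B$ with rational centre and radius, let $F_B$ be the set of pairs in $C_b^k\times C_b^k$ for which some $x\in\overline B$ satisfies $u^{2B}_{g_i,g_i}(x)=g_i(x)$ for both $i$. The sets $F_B$ are closed. They cover all pairs with $Z(g_1)\cap Z(g_2)\ne\varnothing$, since $u^B_{g,g}$ decreases when $B$ shrinks. By Lemma \ref{lem:generic} \eqref{ties} and Lemma \ref{lem:exist}, it remains to show that $F_B$ has empty interior.

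Pairs that are smooth on $2B$ are dense. Take such a pair, and take a smooth $1$-periodic $\phi:\R\to\R$ with $\phi''\ge1$ on $[0,\frac12]$. The functions
\[
g_i^\omega(x):=g_i(x)+\omega^{-3/2}\phi(\omega x_1+i/2)
\]
tend to $g_i$ in $C_b^k$ as $\omega\to\infty$. For every $x\in\overline B$ there is an $i$ with $\omega x_1+i/2\in[0,\frac12]$ modulo $1$. For this $i$ we have $Lg_i^\omega(x)\ge c\,\omega^{1/2}-C$, with constants independent of $x$ and $\omega\ge1$. So $(g_1^\omega,g_2^\omega)\notin F_B$ for large $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
After scaling space and time we may assume that $2^x$ and $2^{-x}$ are harmonic. Then the expected discount factor for moving by $1$ in a given direction is $\frac12$. For moving by $1$ in that direction before moving by $1$ in the other, it is $\frac25$. For small $\eps>0$ let $H_y:=[y-\eps,y+\eps]$, and choose smooth payoffs as follows.
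\begin{itemize}
\item $g_1=-1$ outside $H_0$, and $g_1$ has maximum $g_1(0)=1$.
\item $g_2=-1$ outside $H_{-1}\cup H_1$, and its maxima on these intervals are $g_2(-1)=8$ and $g_2(1)=1$.
\item $Lg_i<0$ on $\{g_i\ge-\frac12\}$, and $1\le f_i\le9$.
\item $f_1=1$ on $H_{-1}$, and $f_1=9$ outside $(-1-2\eps,-1+2\eps)$.
\item $f_2=1$ on $H_0$, and $f_2=9$ outside $(-2\eps,2\eps)$.
\end{itemize}
The sets $\{Lg_i\le0\}$ are disjoint, since $L(-1)=r>0$.

Now perturb the payoffs by at most $\eps$ in $C_b$, keep the notation, and consider an equilibrium. Its stopping regions $S_i:=\R\setminus D_i$ are closed. Never stopping shows $J_i\ge0$, so $S_1\subset\Lambda_1\subset H_0$ and $S_2\subset\Lambda_2\subset H_{-1}\cup H_1$. We claim that $J_1$ and $J_2$ cannot both be harmonic on $D$. Suppose they are. We write $\lesssim$ and $\gtrsim$ for inequalities up to errors that vanish as $\eps\to0$, and distinguish four cases.

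If $S_2\cap H_1=\varnothing$ and $S_1\ne\varnothing$, let $y:=\max S_1$. The function $J_2$ is bounded and harmonic on $(y,\infty)$, with $J_2(y+)\le f_2(y)\lesssim1$. So $J_2(1)\lesssim\frac12$, which contradicts $J_2\ge g_2$.

If $S_2\cap H_1=\varnothing$ and $S_1=\varnothing$, the same argument with $y:=\max S_2$ gives $J_1(0)\lesssim\frac12$, or $J_1=0$ if $S_2$ is empty. This contradicts $J_1\ge g_1$.

If $S_2\cap H_1\ne\varnothing$ and there is $y\in S_1$, then never stopping gives $V_1(y)\gtrsim9\cdot\frac25$. This contradicts $V_1(y)=g_1(y)\lesssim1$.

Finally, suppose that there is $y\in S_2\cap H_1$ and that $S_1=\varnothing$. Waiting until $X$ hits $-1$ shows $J_2(-1+2\eps)\gtrsim8$. Since $J_2\ge0$ is harmonic on $(-1+\eps,1-\eps)$, we get $J_2(2\eps)\gtrsim\frac{16}5$. Waiting until $X$ hits $2\eps$ then gives $V_2(y)\gtrsim\frac85$. This contradicts $V_2(y)=g_2(y)\lesssim1$.

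So the claim holds for small $\eps$. In a pure equilibrium both $J_i$ would be harmonic on $D$ by \eqref{eq:optimal}. Hence there is no pure equilibrium.

If the perturbations of $g_1,g_2$ are also small in $C_b^2$, then $Lg_j<0$ on $\Lambda_j$. By \eqref{eq:optimal}, $J_i$ is harmonic on $D\setminus\Lambda_j$. As $\Lambda_1\cap\Lambda_2=\varnothing$, the function $J_j$ is harmonic near each $y\in\Lambda_j\cap D$. Hence $(J_j-g_j)''(y)=-2Lg_j(y)>0$, and $y$ is isolated in $\Lambda_j$. If $J_i$ is differentiable at all these points, then it is harmonic on $D$, by uniqueness for the ordinary differential equation $Lu=0$. By the claim, this cannot hold for both players.
\end{proof}

\end{document}
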